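\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\RR{\mathbb R}
\newcommand\ZZ{\mathbb Z}
\newcommand\EE{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_*}
\DeclareMathOperator{\len}{len}

\begin{document}

\title{On the diameter of integer hulls with bounded subdeterminants, and of the polytope of stable allocations with ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the diameter of integer hulls with bounded subdeterminants}
\institute{}
\maketitle

\begin{abstract}
The integer hull of a system $Ax\le b$ is the convex hull of its integer solutions. Many polytopes in combinatorial optimization arise from an integer hull by keeping only some of its vertices. The polytope of stable marriages with ties is one of them. Such polytopes typically have no known linear description, so the usual diameter bounds cannot be applied to them.

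Let $A$ be an integer matrix with $d$ columns and rank $d$, whose $d\times d$ minors are at most $\Delta$ in absolute value. We prove that the integer hull, and the convex hull of any nonempty set of its vertices, has diameter $O(d^2\Delta\log(2d\Delta))$, regardless of $b$ and of the number of rows. Up to the logarithm, this is optimal in $d$ for $\Delta=1$ and optimal in $\Delta$ for $d=2$. The same bound holds for the linear relaxation, where it improves the bound of Dadush and H\"ahnle by a factor $d\Delta$. A variant gives the bound $O(n^2\log n)$ for the polytope of weakly stable allocations with ties, when $n$ agents have arbitrary capacities and individual pairs are uncapacitated.

\keywords{Diameter of polytopes \and Integer hulls \and Stable matchings.}
\end{abstract}

\section{Introduction}

The stable allocation problem~\cite{BB,BF} is the capacitated version of the stable marriage problem of Gale and Shapley~\cite{GS}. An instance is a graph whose $n$ nodes are agents, each with a capacity and a ranking of its incident edges. An allocation assigns amounts to the edges within the capacities. It is \emph{stable} if no two neighbors would both strictly gain by raising the amount on their edge. When the rankings contain ties, optimizing over stable allocations is NP-hard, already for marriages~\cite{Hard}.

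One can still ask about the geometry of the convex hull of the solutions, and in particular about its \emph{diameter}, the largest distance between two vertices in its 1-skeleton.\footnote{This is the graph formed by the vertices and the bounded edges of the polyhedron.} For marriages, Eirinakis et al.~\cite{EMM} obtained the bound $\lfloor n/4\rfloor$ with strict preferences, and Bauckholt and Sanit\`a~\cite{BS} obtained $\lfloor n/3\rfloor$ with ties. The second result is notable because no linear description of the polytope is known: all the information on the 1-skeleton is extracted from a relaxation. Its proof is specific to unit capacities. With arbitrary capacities the class contains, as faces, all transportation polytopes, whose diameter was a long-standing question in its own right~\cite{BHS,BDF}.

\smallskip
This paper takes up the general question behind~\cite{BS}: \emph{does a well-behaved relaxation $P=\{x\in\RR^d: Ax\le b\}$ force a small diameter on the polytopes that it relaxes?} We consider the integer hull $P_I:=\mathrm{conv}(P\cap\ZZ^d)$, and we also allow side constraints, such as stability, that discard an arbitrary set of its vertices.

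Much is known about $P$ itself. Dyer and Frieze~\cite{DF} proved a polynomial bound for totally unimodular $A$. If all subdeterminants of the integer matrix $A$ are at most $\Delta$ in absolute value, Bonifas et al.~\cite{BDEHN} proved the bound $O(d^4\Delta^2\log(d\Delta))$, and Dadush and H\"ahnle~\cite{DH} improved it to $O(d^3\Delta^2\log(d\Delta))$. Ekbatani et al.~\cite{ENV} derived from~\cite{DH} a bound that is nearly linear in the circuit imbalance of the matrix, with a higher power of its size. Narayanan et al.~\cite{NSS} gave a bound with a quadratic factor in $d$, which also grows with the encoding length of $b$.

These results, like the bound of Kalai and Kleitman~\cite{KK}, are expressed through a complete linear description, and the description of $P_I$ can be far more complicated than that of $P$. The bounds of Naddef~\cite{Naddef} and of Kleinschmidt and Onn~\cite{KO} need no description, and give $dk$ for a lattice polytope in $[0,k]^d$. However, $k$ grows with $b$. Bounds on the number of vertices of $P_I$~\cite{HL,CHKM,BJK} are exponential in general. We are not aware of an earlier bound on the diameter of $P_I$ that is polynomial in $d$ and $\Delta$.

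\medskip
\noindent
{\bf Our results and techniques.}
Let $A$ be integral of rank $d$, and let $\Delta$ now bound only its $d\times d$ minors. We show that $P_I$, and the convex hull of any nonempty set of its vertices, has diameter
\[
O\big(d^2\,\Delta\,\log(2d\Delta)\big)
\]
(Theorem~\ref{thm:integer}). The factor $\Delta$ can be replaced by $\gamma^2$, where $\gamma$ is the size of the largest circuit of $A$. This matters for capacitated matchings in general graphs, where $\Delta$ can be exponential but $\gamma\le2$. The bound in $\Delta$ also holds for $P$ (Theorem~\ref{thm:linear}). Together with an example of Balinski~\cite{Bal}, it shows that the largest diameter of a $d$-dimensional totally unimodular polyhedron is $d^2$ up to a logarithmic factor. For stable allocations with ties and uncapacitated edges, we obtain $O(n^2\log n)$ on every graph and for all agent capacities (Corollary~\ref{cor:stable}).

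The closest earlier work is~\cite{DH}. There, an objective vector moves along three randomly shifted segments, and one counts the normal cones that it visits. We use the same path. We draw the shift from the exponential distribution of a non-Euclidean norm, as Dadush and Bonifas~\cite{DB} did for Voronoi cells. For $P$ and for subsets of its vertices, a polynomial bound already follows from~\cite{DH}, and our improvement comes only from the choice of the norm.

The integer hull needs two new ideas. The analysis in~\cite{DH} assumes that every normal cone is wide, and we have no such information on $P_I$. We replace this assumption by a condition on \emph{pairs} of vertices, which says that the normal cones can be pulled apart by short translations (Section~\ref{sec:labelings}). We then construct the translations for $P_I$ (Section~\ref{sec:hull}). They are subgradients of a convex function, a variant of Vaidya's volumetric barrier~\cite{Vaidya}. The only property of a vertex that we use is the classical one that it is not the midpoint of two other feasible integer points~\cite{HL}.

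In summary, bounded subdeterminants keep the diameter polynomial even after imposing integrality and deleting vertices at will. The paths we obtain need not be monotone for a given objective (see~\cite{Black} for how different that question is on lattice polytopes), and they do not yield an algorithm for integer programming.

\section{Preliminaries and Notation}
\label{sec:prelim}

Throughout, $A$ is an $m\times d$ matrix of rank $d$ with rows $a_1^T,\dots,a_m^T$, and $P=\{x\in\RR^d:Ax\le b\}$. We assume $d\ge2$, as otherwise all diameters are at most one. The \emph{slack} of row $i$ at $x$ is $s_i(x):=b_i-a_i^Tx$. When we discuss $P_I$ we assume that $A$ is integral, and we round $b$ down to an integral vector, which does not change $P_I$. The set $P_I$ is a polyhedron~\cite{Meyer}, and its vertices are integral.

\begin{definition}
A nonempty polyhedron $Q$ is a \emph{subpolyhedron} of a pointed polyhedron $K$ if $Q\subseteq K$ and every vertex of $Q$ is a vertex of $K$.
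\end{definition}

Examples are $K$ itself, its nonempty faces, and the convex hull of any nonempty set of its vertices. Note that $Q$ may have edges that are not edges of $K$.

We measure points and objective vectors with the dual pair of norms
\[
\norm{x}:=\norm{Ax}_\infty,\qquad \dnorm{c}:=\max\{c^Tx:\norm x\le1\}.
\]
In particular, $\dnorm{a_i}\le1$ for every $i$.

A \emph{basis} is a set $B$ of $d$ row indices such that the submatrix $A_B$ is nonsingular. The \emph{circuit imbalance} $\kappa\ge1$ is the largest absolute value of an entry of $AA_B^{-1}$, over all bases $B$. Since $Ax=(AA_B^{-1})A_Bx$, every basis satisfies
\begin{equation}\label{eq:kappa}
\norm x\le\kappa\sum_{j\in B}|a_j^Tx|\qquad\text{for all }x\in\RR^d.
\end{equation}

Suppose now that $A$ is integral. A \emph{circuit} is a nonzero vector $g\in\ZZ^d$ with coprime entries that is orthogonal to $d-1$ linearly independent rows. We set
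\[
\Delta:=\max_B|\det A_B|,\qquad \gamma:=\max\{\norm g: g\text{ a circuit}\},\qquad \Lambda:=\min\{\Delta,\gamma^2\}.
\]
Fix a basis $B$ and let $D:=|\det A_B|$. The column of $A_B^{-1}$ indexed by $j\in B$ equals $g_j/q_j$, where $g_j$ is a circuit and $q_j=a_j^Tg_j$ is a positive integer. By Cramer's rule, $Dg_j/q_j$ is integral, and its product with any row of $A$ is zero or a $d\times d$ minor, up to sign. Hence $q_j$ divides $D$, and
\begin{equation}\label{eq:cramer}
q_j\le\min\{D,\gamma\},\qquad \norm{g_j}/q_j\le\Delta/D .
\end{equation}
It follows that $\kappa\le\gamma\le\Lambda\le\Delta$.

We also use the basic fact behind the simplex method. If a linear function is bounded above on a pointed polyhedron, then every vertex that does not maximize it has a neighbor of larger value.

\section{Separating labelings}
\label{sec:labelings}

In this section, $Q\subseteq\RR^d$ is any nonempty pointed polyhedron. Let $C$ be the cone of all $c$ such that $c^Tx$ is bounded above on $Q$. For a vertex $x$, the \emph{normal cone} $N_x$ consists of all $c$ that are maximized over $Q$ at $x$. The cone $C$ is convex and full-dimensional, and it is the union of the cones $N_x$. If $Q\subseteq P$, then $C$ contains all the vectors $a_i$.

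\begin{definition}
A \textbf{separating labeling} of $Q$ of \emph{size} $\sigma$ assigns to each vertex $x$ a vector $z_x\in C$ with $\dnorm{z_x}\le\sigma$, in such a way that
\[
(z_x-z_y)^T(x-y)\ge\norm{x-y}\qquad\text{for all vertices }x,y.
\]
\end{definition}

We do not require $z_x\in N_x$. Fix a separating labeling of size $\sigma$. For $\varepsilon>0$, define the translated cones and the \emph{gap} between them by
\[
N_x^\varepsilon:=N_x+\varepsilon z_x\subseteq C,\qquad G_\varepsilon:=C\setminus\bigcup_xN_x^\varepsilon .
\]
The next two lemmas say that each change of normal cone forces a segment to spend some length in the gap, and that the gap has small measure. Lengths are taken in the norm $\dnorm\cdot$ and are denoted by $\len$.

\begin{lemma}\label{lem:apart}
The sets $N_x^\varepsilon$ are pairwise at distance at least $\varepsilon$. If a segment $S\subseteq C$ meets the interiors of $k+1$ of the cones $N_x$, then $\len(S\cap G_\varepsilon)\ge k\varepsilon$ for all sufficiently small $\varepsilon$.
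\end{lemma}

\begin{proof}
Let $x\ne y$, $c\in N_x$ and $c'\in N_y$. Then $(c-c')^T(x-y)\ge0$, and so
\[
\big((c+\varepsilon z_x)-(c'+\varepsilon z_y)\big)^T(x-y)\ge\varepsilon\norm{x-y}.
\]
This gives the first statement. An interior point of $N_x$ lies in $N_x^\varepsilon$ for all small $\varepsilon$, so $S$ eventually meets at least $k+1$ translated cones. The translated cones meet $S$ in closed intervals, and two consecutive intervals are separated by a piece of $G_\varepsilon$ of length at least $\varepsilon$. \qed
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\varphi:\RR^d\to\RR_{\ge0}$ be integrable and zero outside $C$, and let $\lambda>0$. Suppose that $\varphi(c+z)\ge e^{-\lambda\dnorm z}\varphi(c)$ for all $c,z\in C$. Then $\int_{G_\varepsilon}\varphi\le\lambda\varepsilon\sigma\int\varphi$.
\end{lemma}

\begin{proof}
For every vertex $x$,
\[
\int_{N_x^\varepsilon}\varphi=\int_{N_x}\varphi(c+\varepsilon z_x)\,dc\ge e^{-\lambda\varepsilon\sigma}\int_{N_x}\varphi .
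\]
The sets $N_x^\varepsilon$ are disjoint and the sets $N_x$ cover $C$. Summing over $x$, we get $\int_{G_\varepsilon}\varphi\le(1-e^{-\lambda\varepsilon\sigma})\int\varphi\le\lambda\varepsilon\sigma\int\varphi$. \qed
\end{proof}

We now apply both lemmas to the random path of~\cite{DH}.

\begin{lemma}\label{lem:walk}
Suppose that $Q$ has a separating labeling of size $\sigma$. Let $p,p'\in C$ satisfy $\dnorm p,\dnorm{p'}\le1$, and let $0<\rho\le1$. Then there are $c,c'\in C$ with $\dnorm{c-p}\le\rho$ and $\dnorm{c'-p'}\le\rho$ whose maximizers over $Q$ are unique and are at distance at most
\[
4\sigma\big(1+(d+1)\ln(2d/\rho)\big)
\]
on the 1-skeleton of $Q$.
\end{lemma}

\begin{proof}
Let $\xi$ be a random vector in $C$ with density proportional to $e^{-\dnorm\xi}$. As $C$ is a cone, $\dnorm\xi$ has density proportional to $r^{d-1}e^{-r}$, and hence $\EE\dnorm\xi=d$. Put $\alpha:=\rho/(2d)$ and consider the segments
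\[
S_1:=[\,p+\alpha\xi,\ p+\xi\,],\qquad S_2:=[\,p+\xi,\ p'+\xi\,],\qquad S_3:=[\,p'+\xi,\ p'+\alpha\xi\,].
\]
Let $k_i+1$ be the number of cones $N_x$ whose interior meets $S_i$.

\smallskip
\emph{Claim 1}: Almost surely, $p+\alpha\xi$ and $p'+\alpha\xi$ have unique maximizers, and these are joined by a walk of length $k_1+k_2+k_3$.

\smallskip
\emph{Proof of Claim 1.}
Almost surely, the segments lie in the interior of $C$, where all optimal faces are bounded. An objective whose optimal face has dimension at least two lies in one of finitely many subspaces $L$ of dimension at most $d-2$. If $S_1$ meets $L$ then $\xi\in L+\RR p$, and similarly for $S_3$. If $S_2$ meets $L$ then $\xi\in-p+L+\RR(p'-p)$. These events have probability zero. Also, almost surely no endpoint of a segment is orthogonal to an edge of $Q$.

Thus the optimal face along $S_i$ is a vertex, except at finitely many inner points. At such a point it is an edge, which contains the vertices that are optimal just before and just after. By convexity, $S_i$ meets each cone in an interval, so it yields a walk of length $k_i$. \hfill$\diamond$

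\smallskip
\emph{Claim 2}: $\EE k_2\le2\sigma$, and $\EE k_1,\EE k_3\le(d+1)\sigma\ln(1/\alpha)$.

\smallskip
\emph{Proof of Claim 2.}
By Lemma~\ref{lem:apart} and Fatou's lemma,
\begin{equation}\label{eq:fatou}
\EE k_i\le\liminf_{\varepsilon\to0}\ \varepsilon^{-1}\,\EE\len(S_i\cap G_\varepsilon).
\end{equation}
For fixed $\theta\in[0,1]$, the density of $(1-\theta)p+\theta p'+\xi$ satisfies the hypothesis of Lemma~\ref{lem:gap} with $\lambda=1$. So this point lies in $G_\varepsilon$ with probability at most $\varepsilon\sigma$. As $\len(S_2)\le2$, we get $\EE\len(S_2\cap G_\varepsilon)\le2\varepsilon\sigma$.

For $S_1$ we have
\[
\EE\len(S_1\cap G_\varepsilon)\le\int_\alpha^1\EE\Big[(1+\dnorm\xi)\,\mathbf 1[p+\theta\xi\in G_\varepsilon]\Big]\,d\theta .
\]
The expectation on the right equals $\int_{G_\varepsilon}\varphi_\theta$, where $\varphi_\theta$ has total mass $d+1$, vanishes outside $p+C$, and on $p+C$ is proportional to $h(\dnorm{c-p}/\theta)$ with $h(r):=(1+r)e^{-r}$. The function $\ln h$ is 1-Lipschitz on $[0,\infty)$, and $p+C$ is closed under adding vectors of $C$. So Lemma~\ref{lem:gap} applies with $\lambda=1/\theta$, and
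\[
\EE\len(S_1\cap G_\varepsilon)\le\int_\alpha^1\frac{(d+1)\varepsilon\sigma}{\theta}\,d\theta=(d+1)\varepsilon\sigma\ln(1/\alpha).
\]
The same holds for $S_3$, and the claim follows from~\eqref{eq:fatou}. \hfill$\diamond$

\smallskip
By Markov's inequality, $\dnorm\xi\le2d$ with probability at least $1/2$. Conditioning on this event at most doubles the expectation of $k_1+k_2+k_3$. Hence some $\xi$ with $\dnorm\xi\le2d$ satisfies the conclusion of Claim~1 with $k_1+k_2+k_3\le4\sigma+4(d+1)\sigma\ln(1/\alpha)$. Take $c:=p+\alpha\xi$ and $c':=p'+\alpha\xi$. \qed
\end{proof}

\section{A labeling of the integer hull}
\label{sec:hull}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:label}
If $A$ is integral, then every subpolyhedron of $P_I$ has a separating labeling of size $8d\Lambda$.
\end{theorem}

For $x\in P$ let $t_i(x):=s_i(x)+1$. This is a positive integer when $x$ is integral. For a basis $B$, define
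\[
\Phi_B(x):=\ln|\det A_B|-\sum_{j\in B}\ln t_j(x),\qquad\text{and let}\qquad\Phi(x):=\max_B\Phi_B(x).
\]
For each vertex $x$ of $P_I$, fix a basis $B(x)$ that attains the maximum, and set
\[
w_x:=\sum_{j\in B(x)}\frac{a_j}{t_j(x)} .
\]
The labels will be multiples of these vectors.

\subsection{The slacks in a maximizing basis}

Fix a vertex $x$ of $P_I$. Write $B:=B(x)$, $D:=|\det A_B|$ and $t_i:=t_i(x)$, and let $g_j,q_j$ be as in Section~\ref{sec:prelim}.

\begin{lemma}\label{lem:slacks}
The following holds:
\begin{enumerate}
\item[(a)] $\sum_{j\in B}|a_j^Th|/t_j\ge1$ for every nonzero $h\in\ZZ^d$;
\item[(b)] $t_j\le q_j\le\min\{D,\gamma\}$ for every $j\in B$;
\item[(c)] $t_jt_k\le2D$ for all distinct $j,k\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$: Write $a_i=\sum_{j\in B}\lambda_{ij}a_j$. If $\lambda_{ij}\ne0$, then replacing $j$ by $i$ gives a basis whose determinant is $|\lambda_{ij}|D$ in absolute value. The choice of $B$ therefore implies $|\lambda_{ij}|\le t_i/t_j$. So every row $i$ satisfies
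\[
|a_i^Th|\le t_i\sum_{j\in B}|a_j^Th|/t_j .
\]
If the sum were less than one, integrality would give $|a_i^Th|\le t_i-1=s_i(x)$ for all $i$. Then $x+h$ and $x-h$ would be integer points of $P$, and $x$ would not be a vertex of $P_I$.

$(b)$: Apply $(a)$ to $h=g_j$, and use~\eqref{eq:cramer}.

$(c)$: The lattice $A_B\ZZ^d$ has index $D$ in $\ZZ^B$. Let $L$ be its intersection with the coordinate plane of $j$ and $k$. The group $\ZZ^2/L$ embeds in $\ZZ^B/A_B\ZZ^d$, so $L$ has index at most $D$ in $\ZZ^2$. By $(a)$, the open rhombus $\{(\eta_j,\eta_k):|\eta_j|/t_j+|\eta_k|/t_k<1\}$ contains no nonzero point of $L$. By Minkowski's convex body theorem, its area $2t_jt_k$ is at most $4D$. \qed
\end{proof}

\subsection{Proof of the separation inequality}

The vector $w_x$ is a subgradient of the convex function $\Phi$ at $x$. We show that at integer points, $\Phi$ exceeds the corresponding linear estimate by an amount proportional to the distance from $x$.

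\begin{lemma}\label{lem:growth}
For every vertex $x$ of $P_I$ and every $y\in P\cap\ZZ^d$,
\[
\Phi(y)\ge\Phi(x)+w_x^T(y-x)+\frac{\norm{x-y}}{16\Lambda}.
\]
\end{lemma}

\begin{proof}
We keep the notation above and assume $y\ne x$. For $j\in B$, let
\[
\delta_j:=a_j^T(x-y)=t_j(y)-t_j,\qquad r_j:=\delta_j/t_j>-1,\qquad\psi_j:=r_j-\ln(1+r_j),
\]
and let $\Psi:=\sum_{j\in B}\psi_j$. Since $w_x^T(y-x)=-\sum_{j\in B}r_j$, we have
\[
\Phi(y)\ge\Phi_B(y)=\Phi(x)-\sum_{j\in B}\ln(1+r_j)=\Phi(x)+w_x^T(y-x)+\Psi .
\]
It remains to show that $\norm{x-y}\le16\Lambda\Psi$.

The quantity $r-\ln(1+r)=\int_0^r\frac{\tau}{1+\tau}\,d\tau$ is at least $r^2/2$ for $-1<r\le0$, and at least $r^2/(2+2r)$ for $r\ge0$. Moreover, $\delta_j$ is an integer, so $r_j=0$ or $|r_j|\ge1/t_j$. Therefore
\begin{equation}\label{eq:psi}
\psi_j\ge\frac{|r_j|\min\{|r_j|,1\}}4\ge\frac{|r_j|}{4t_j}.
\end{equation}
We will also use the identity $x-y=\sum_{j\in B}\delta_jg_j/q_j$.

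\smallskip
\emph{The bound in terms of $\gamma$.} By Lemma~\ref{lem:slacks}(b) and~\eqref{eq:psi},
\[
\norm{x-y}\le\gamma\sum_{j\in B}\frac{|\delta_j|}{q_j}\le\gamma\sum_{j\in B}|r_j|\le4\gamma\sum_{j\in B}t_j\psi_j\le4\gamma^2\Psi .
\]

\emph{The bound in terms of $\Delta$.} Choose $k\in B$ with $t_k$ largest. For $j\in B\setminus\{k\}$, inequality~\eqref{eq:psi} and Lemma~\ref{lem:slacks}(c) give
\begin{equation}\label{eq:small}
|\delta_j|\le t_k|r_j|\le4t_kt_j\psi_j\le8D\psi_j .
\end{equation}
For the index $k$ there are two cases.

Case A: $|r_k|\ge1/2$. Then $\psi_k\ge|r_k|/8$ by~\eqref{eq:psi}. Since $t_k\le D$, we get $|\delta_k|=t_k|r_k|\le8D\psi_k\le8D\Psi$.

Case B: $|r_k|<1/2$. Lemma~\ref{lem:slacks}(a) with $h=x-y$ gives $\sum_{j\in B}|r_j|\ge1$, so $|r_k|\le\sum_{j\ne k}|r_j|$. By~\eqref{eq:small}, we get $|\delta_k|\le\sum_{j\ne k}t_k|r_j|\le8D\Psi$.

In both cases $\sum_{j\in B}|\delta_j|\le16D\Psi$. By~\eqref{eq:cramer},
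\[
\norm{x-y}\le\frac\Delta D\sum_{j\in B}|\delta_j|\le16\Delta\Psi .
\]
The two bounds together prove the lemma. \qed
\end{proof}

Now let $Q$ be a subpolyhedron of $P_I$, and let $x,y$ be vertices of $Q$. Adding the inequalities of Lemma~\ref{lem:growth} for $(x,y)$ and for $(y,x)$ yields
\[
(w_x-w_y)^T(x-y)\ge\frac{\norm{x-y}}{8\Lambda}.
\]
Each $w_x$ is a combination of $d$ rows with coefficients in $(0,1]$. So it is bounded above on $Q$, and $\dnorm{w_x}\le d$. Hence $z_x:=8\Lambda w_x$ is a separating labeling of size $8d\Lambda$, and Theorem~\ref{thm:label} is proved.

\section{Bounding the diameter}

Lemma~\ref{lem:walk} connects the maximizers of two objectives that we control only up to an error $\rho$. We have no lower bound on the width of the normal cone of a given vertex, so we first move to a nearby face that tolerates this error. The walk within that face uses the argument of~\cite{KO}.

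\begin{lemma}\label{lem:ends}
Let $A$ be integral, let $Q$ be a subpolyhedron of $P_I$, and let $u$ be a vertex of $Q$. There is a vector $p$, bounded above on $Q$ and with $\dnorm p\le1$, with the following property. If $\dnorm{c-p}\le1/(2d^2\gamma^2)$, then every vertex that maximizes $c$ over $Q$ is at distance at most $2d\gamma$ from $u$ on the 1-skeleton of $Q$.
\end{lemma}

\begin{proof}
Let $B:=B(u)$, $p:=\frac1d\sum_{j\in B}a_j$ and $f(x):=\sum_{j\in B}s_j(x)$. The function $f$ is nonnegative on $Q$ and integral at its vertices. Let $f^*$ be its minimum over $Q$, and let $F$ be the face where it is attained. The face $F$ is bounded, since $B$ is a basis. By Lemma~\ref{lem:slacks}(b), $f^*\le f(u)\le d(\gamma-1)$.

First, we show that every vertex maximizing $c$ lies in $F$. Let $x\in F$, and let $y\notin F$ be a vertex of $Q$. Then $\eta:=f(y)-f^*\ge1$, and~\eqref{eq:kappa} gives
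\[
\norm{x-y}\le\gamma\big(f(x)+f(y)\big)=\gamma(2f^*+\eta)\le\gamma(2f^*+1)\eta<2d\gamma^2\eta .
\]
Hence $c^T(x-y)\ge\eta/d-\norm{x-y}/(2d^2\gamma^2)>0$, and $y$ is not a maximizer.

Second, we show that all vertices of $F$ are close to $u$. By decreasing $f$ along edges, we reach $F$ from $u$ in at most $f(u)-f^*$ steps. Write $B=\{j_1,\dots,j_d\}$. From any vertex of $F$, increase $s_{j_1}$ along edges of $F$ until it is maximal, then increase $s_{j_2}$ within the face reached, and so on. The walk ends at the unique lexicographic maximizer $x^*$. Each step raises a nonnegative integer, so phase $\ell$ takes at most $s_{j_\ell}(x^*)$ steps, and the total is at most $f^*$. Thus $F$ has diameter at most $2f^*$, and each of its vertices is within $f(u)+f^*\le2d\gamma$ steps of $u$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:integer}
Let $A\in\ZZ^{m\times d}$ have rank $d$, and let $b\in\RR^m$. Every subpolyhedron of the integer hull of $\{x:Ax\le b\}$ has diameter at most
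\[
162\,d^2\min\{\Delta,\gamma^2\}\,\ln(2d\gamma).
\]
\end{theorem}

\begin{proof}
Given two vertices, let $p$ and $p'$ be the vectors that Lemma~\ref{lem:ends} assigns to them. By Theorem~\ref{thm:label}, we may apply Lemma~\ref{lem:walk} with $\sigma=8d\Lambda$ and $\rho=1/(2d^2\gamma^2)$. The distance between the two vertices is then at most
\[
4d\gamma+32d\Lambda\big(1+(d+1)\ln(4d^3\gamma^2)\big).
\]
Let $\ell:=\ln(2d\gamma)\ge1$. Since $d\ge2$ and $\ln(4d^3\gamma^2)\le3\ell$, the second term is at most $160d^2\Lambda\ell$. Since $\gamma\le\Lambda$, the first is at most $2d^2\Lambda\ell$. \qed
\end{proof}

For the relaxation the labeling is simpler, and the data may be real.

\begin{theorem}\label{thm:linear}
Let $A\in\RR^{m\times d}$ have rank $d$, and let $b\in\RR^m$. Every subpolyhedron of $\{x:Ax\le b\}$ has diameter at most $14\,d^2\kappa\ln(2d\kappa)$. For integral $A$, this is at most $14\,d^2\Delta\ln(2d\Delta)$.
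\end{theorem}

\begin{proof}
For each vertex $x$, choose a basis $B$ of rows that are tight at $x$, and let $z_x:=\kappa\sum_{j\in B}a_j$. By~\eqref{eq:kappa},
\begin{equation}\label{eq:sharp}
z_x^T(x-y)=\kappa\sum_{j\in B}|a_j^T(x-y)|\ge\norm{x-y}\qquad\text{for all }y\in P.
\end{equation}
So this is a separating labeling of size $\sigma=d\kappa$. Given vertices $u$ and $v$, apply Lemma~\ref{lem:walk} with $p=z_u/\sigma$, $p'=z_v/\sigma$ and $\rho=1/(2\sigma)$. By~\eqref{eq:sharp}, the maximizers of $c$ and $c'$ are $u$ and $v$. Their distance is at most $4d\kappa(1+(d+1)\ln(4d^2\kappa))\le14d^2\kappa\ln(2d\kappa)$. \qed
\end{proof}

We return to stable allocations. Let $H=(V,E)$ be a simple graph with $n$ nodes, not necessarily bipartite. Each $v\in V$ has a capacity $b_v\in\ZZ_{\ge0}$ and a weak order $\le_v$ on the set $E(v)$ of its incident edges. Each edge $e$ has a bound $b_e\in\ZZ_{\ge0}\cup\{\infty\}$. An \emph{allocation} is an integer point of
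\[
P:=\Big\{x\in\RR^E:\ 0\le x_e\le b_e\ \ (e\in E),\quad\sum_{e\in E(v)}x_e\le b_v\ \ (v\in V)\Big\}.
\]
It is \emph{(weakly) stable} if every edge $e$ satisfies
\begin{equation}\label{eq:stable}
x_e=b_e\qquad\text{or}\qquad\sum_{e'\in E(v):\,e'\ge_ve}x_{e'}=b_v\ \text{ for some endpoint $v$ of $e$}.
\end{equation}
Let $\mathcal P_{SA}$ be the convex hull of the stable allocations. If $H$ is bipartite, all $b_v=1$ and all $b_e=\infty$, this is the polytope studied in~\cite{BS}.

\begin{corollary}\label{cor:stable}
If $\mathcal P_{SA}$ is nonempty, its diameter is $O(|E|^2\log(2|E|))$. If moreover $b_e=\infty$ for all edges, its diameter is $O(n^2\log n)$. The constants do not depend on the capacities or on the preferences.
\end{corollary}

\begin{proof}
Each equation in~\eqref{eq:stable} is the equality case of an inequality that is valid for $P$. So the stable allocations are the integer points of a union of faces of $P_I$, and $\mathcal P_{SA}$ is a subpolyhedron of $P_I$.

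Let $M$ be the node-edge incidence matrix of $H$. If $g$ is a circuit of the system defining $P$, then $(g,-Mg)$ is a nonzero vector of minimal support in the kernel of $(M\ I)$. It is well known that such a vector is proportional to one with entries in $\{0,\pm1,\pm2\}$ (see~\cite{Zaslavsky,ENV}). Thus $\gamma\le2$, and Theorem~\ref{thm:integer} with $d=|E|$ gives the first bound.

Now let all $b_e$ be infinite, and let $x,y$ be vertices of $\mathcal P_{SA}$. The support of $x$ contains no even cycle. Otherwise, alternately adding and subtracting one along the cycle would express $x$ as the midpoint of two allocations. A graph without even cycles has at most $3(n-1)/2$ edges. The same holds for $y$, so the union $E'$ of the two supports has at most $3n$ edges. The points of $\mathcal P_{SA}$ that vanish outside $E'$ form a face containing $x$ and $y$. This face is a subpolyhedron of the integer hull associated with the graph $(V,E')$. Theorem~\ref{thm:integer} with $d\le3n$ gives the second bound. \qed
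\end{proof}

With Theorem~\ref{thm:linear} in place of Theorem~\ref{thm:integer}, the same proof covers fractional allocations and real capacities. For marriages, the bound $\lfloor n/3\rfloor$ of~\cite{BS} remains stronger. We do not know whether a bound linear in $n$ holds for all agent capacities.

\smallskip
We close with two examples, which show that the exponents of $d$ and of $\Delta$ in Theorems~\ref{thm:integer} and~\ref{thm:linear} cannot be lowered.

First, Balinski~\cite{Bal} showed that the dual transportation polyhedron
\[
\{(y,z)\in\RR^k\times\RR^k:\ y_1=0,\ \ y_i+z_j\le b_{ij}\text{ for all }i,j\}
\]
has diameter $(k-1)^2$ for suitable integers $b_{ij}$. After eliminating $y_1$, we have $d=2k-1$, $\Delta=1$ and $P_I=P$, and the diameter equals $(d-1)^2/4$.

Second, consider the system $jx_1-x_2\le j(j+1)/2$, for $j=0,\dots,\Delta$, in the plane. Its $2\times2$ minors are at most $\Delta$ in absolute value. Its vertices are the integer points $(j,\,j(j-1)/2)$ for $j=1,\dots,\Delta$. Hence $P_I=P$, and the 1-skeleton is a path of length $\Delta-1$.

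\end{document}
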